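\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Assumption]{assump}
\declaretheorem[name=Definition]{definition}

\title{Disinformation, Backlash, and Amnesty: The Limits of Credible Overreaction in Regulating Social Media Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator who cannot hold a platform liable for disinformation can still tighten its moderation standard after a harmful event.
Khan and Wright showed that this threat can induce socially-optimal effort, even though the standard erodes over time, provided that the regulator is committed to overreacting.
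Once harm has occurred, however, an overreaction may be bad for the platform and for society alike.
We ask how much overreaction is \emph{credible} in their model, in which no money changes hands and the standard can rise only after harm.
We first let the regulator re-optimize after every event.
If the optimal effort is among the available standards, the Markov equilibrium is essentially unique: the regulator overreacts with positive probability whenever a small enough overreaction is available, but never overreacts enough.
We then allow any rule based on the public history, and require only that the two parties never both prefer to overlook an event.
No such rule sustains optimal effort, and the welfare loss does not vanish as the parties become patient.
We prove a lower bound on the frequency of harm, which has a sharp form under a monotonicity condition.
When harm becomes rare relative to erosion, with effort costs scaled in proportion, every such rule that starts from an eroded standard is asymptotically no better than no regulation, uniformly in the discount factor.
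Credibility can be restored by appointing a regulator who overvalues harm, and we give a lower bound on the bias required.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Rules for online content are often written in the aftermath of a disaster. A harmful event draws attention to some kind of disinformation, platforms are required to remove it, and the requirement then loses force as the authors of disinformation learn to evade it.

Khan and Wright \cite{kw} model this cycle as a Markov decision process (MDP). A public standard prescribes a minimum level of moderation effort. The standard drifts downward in quiet times and jumps to a fixed high level after harm. They show that fear of this backlash keeps the platform's effort from falling below a threshold, and that a suitable backlash makes the threshold socially optimal. To do so the backlash must be an \emph{overreaction}: it must demand more effort than society wants.

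In that analysis the backlash is automatic. In practice somebody has to impose it, and by then the harm is sunk. A fine would at least leave money in the treasury, whereas excessive moderation is a real cost, which a welfare-maximizing regulator counts as its own. Moreover, the link between an event and a platform's content is easy to dispute. This is the main argument against strict liability in \cite{kw}, but it also gives the regulator an excuse to let the event pass. Would a regulator actually overreact? And how much deterrence remains if it imposes only those backlashes that it will not agree to waive?

We review related work in Section~\ref{sec:related} and describe our assumptions in Section~\ref{sec:modeling}. Three of them are inherited from \cite{kw}: the platform complies with the current standard, the standard erodes, and it can be raised only after harm. We add that the regulator knows all the parameters and shares the platform's discount factor. The obstacle that we find is therefore separate from the regulator's ignorance of costs, which drives the impossibility result of \cite{kw}.

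Section~\ref{sec:formal} contains our results. We begin with a regulator who chooses the best standard afresh after each event, from a set that includes the optimal effort. All Markov equilibria have the same effort threshold and the same social cost (Theorem~\ref{thm:discretion}). Some overreaction needs no commitment: the regulator anticipates erosion, and overshoots with positive probability if it can do so by a small enough step. But the platform's threshold always falls short of the optimum, and a period spent at that threshold costs society more than a period spent at the height of the backlash.

One might hope that patience and a more elaborate rule would repair this. We therefore consider every randomized rule based on the public history that is \emph{amnesty-proof}, meaning that the regulator and the platform never both gain by proceeding as though an event had not occurred. Our main result bounds the deterrence available under such a rule by the time that a backlash lasts (Theorem~\ref{thm:coverage}). Roughly, if backlashes can cover only a share $\theta$ of the time, then harm is at least as frequent as if the platform were liable for a share $\theta$ of the damages during the remaining time. When harm and effort costs are scaled down together, so that events become rare, amnesty-proof regulation from an eroded standard loses all of its value in the limit, although a committed regulator can still induce the optimal threshold (Theorem~\ref{thm:rare}). In every fixed instance, the welfare loss stays bounded away from zero as the discount factor tends to one (Theorem~\ref{thm:patience}).

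Finally, we show that the overreaction prescribed in \cite{kw} becomes credible if it is entrusted to a regulator who places enough extra weight on harm (Proposition~\ref{prop:delegation}).

\section{Background and Related Work}
\label{sec:related}

\subsection{Regulating Social Platforms}
The closest work is that of Khan and Wright \cite{kw}, who combine Cohen's model of oil spill enforcement \cite{cohen} with the observation that a public classifier is performative \cite{perdomo}. The MDP, the optimality of threshold strategies, and the need for overreaction are all theirs. Other formal studies of platform regulation concern audits of algorithmic filtering \cite{cen} and the limits that competition places on moderation \cite{sasaki}. We know of no earlier analysis of the regulator's own incentive to impose the backlash in the model of \cite{kw}.

\subsection{Credible Enforcement}
That an optimal policy may cease to be optimal once others have acted on it goes back to Kydland and Prescott \cite{kp}. The point has been applied to criminal sanctions \cite{bmm,emons,bm}, and Acemoglu and Wolitzky \cite{aw} study how enforcers can be motivated to carry out costly punishments. A sanction may also be worth imposing because it directly prevents further harm, which is the theory of incapacitation \cite{shavell}. Dilm\'e and Garrett \cite{dg} explain temporary deterrence after a conviction by the cost of starting enforcement. Appointing a deliberately biased official to make up for a lack of commitment is Rogoff's idea \cite{rogoff}.

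A backlash both deters and incapacitates. Our contribution is to bound the first effect in terms of the second, for an eroding standard and across all amnesty-proof rules.

\subsection{Renegotiation and Repeated Moral Hazard}
Amnesty-proofness is a condition in the spirit of renegotiation-proofness \cite{fm,br}. It compares the continuation after harm with just one alternative, the continuation after no harm. In standard repeated agency problems, patient parties can approach efficiency \cite{radner}. Radner, Myerson, and Maskin \cite{rmm} gave a partnership in which they cannot. Our Theorem~\ref{thm:patience} is a result of the latter kind with a single hidden action. Our lower bounds examine states at which a weighted sum of the two parties' continuation values is nearly extreme, a method that we take from Fudenberg and Levine \cite{fl}.

\subsection{Resetting an Eroding Quantity}
A firm that changes its price only occasionally under inflation sets it above the statically optimal price \cite{sw}; random opportunities to reset are studied by Calvo \cite{calvo}. Our discretionary regulator overshoots for the same reason, and the condition that equates its flow cost at the reset with its average cost has a counterpart in \cite{sw}. The difference is that our opportunities to reset are themselves harmful, and that their frequency is controlled by a second, strategic party.

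\section{Modeling the Credibility of Backlash}
\label{sec:modeling}

In each period the platform chooses an effort $e\in[0,\bar e]$ at cost $c(e)$. A harmful event then occurs with probability $h(e)$ and costs society $D>0$. The expected social cost of the period is
\[
f(e)=c(e)+Dh(e).
\]

\begin{assump}
\label{as:primitives}
The functions $c$ and $h$ are continuously differentiable. The cost $c$ is increasing and strictly convex, with $c(0)=0$. The probability $h$ is convex, with $h'<0$ and $0\le h<1$. The minimizer $e^*$ of $f$ lies in $(0,\bar e)$.
\end{assump}

These are essentially the conditions of \cite{kw}, except that we allow $c'(0)=0$ and $h(\bar e)=0$ and exclude certain harm.

We measure incentives by comparison with strict liability. Let $P(e)=-c'(e)/h'(e)$, which is nonnegative, continuous, and strictly increasing. For any real $p$,
\begin{equation}
\label{eq:marginal}
(c+ph)'(e)=|h'(e)|\,(P(e)-p).
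\end{equation}
A platform that paid a fine $p$ for each event would therefore have a unique best effort $\tau(p)$, and its best effort subject to $e\ge s$ would be $\max\{s,\tau(p)\}$. The function $\tau$ is continuous and nondecreasing. It vanishes for $p\le0$, and $\tau(p)<e^*=\tau(D)$ for $p<D$. We write
\[
x(p)=h(\tau(p)),\qquad \phi(p)=\min_e\,\{c(e)+ph(e)\}
\]
for the resulting probability of harm and the platform's resulting cost.

\subsection{Erosion and Backlash}
The public standard takes values $0=s_0<s_1<\dots<s_K\le\bar e$, where $K\ge1$. We call the index $k$ its \emph{level}.

\begin{assump}
\label{as:dynamics}
At level $k$ the platform exerts effort at least $s_k$, and no money changes hands. If no harm occurs, a standard at level $k\ge1$ erodes to level $k-1$ with probability $g_k\in(0,1]$. The level can be raised only after harm.
\end{assump}

The compliance requirement corresponds to Assumption~1 of \cite{kw}. For a vector $v$ indexed by levels, we denote its expectation after one step of erosion by
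\[
(Qv)_0=v_0,\qquad (Qv)_k=g_kv_{k-1}+(1-g_k)v_k\quad(k\ge1).
\]
Both parties discount by $\gamma\in(0,1)$. The platform minimizes its cost of effort, and the regulator minimizes social cost.

\subsection{Discretion and Amnesty}
We use two notions of credibility. Under \emph{discretion}, the regulator responds to each event with the standard that is best for society from then on, and neither party conditions on the past.

The second notion asks much less. The regulator may bind itself to any rule, including one that counts past events, randomizes, or rewards a good record with leniency. We suppose only that a backlash will not be carried out if both parties would prefer an \emph{amnesty}, in which the event is treated as unrelated to the platform and the rule continues as if nothing had happened. Our lower bounds assume only this weaker notion.

\section{Formal Model}
\label{sec:formal}

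\begin{definition}
\label{def:regime}
A \emph{regime} consists of a nonempty countable set $\Omega$ of public states, a level $k(\omega)$ for each state, and two distributions over the successor of each state. The distribution used after harm is unrestricted. Under the distribution used after no harm, the level never rises, and a level $k\ge1$ falls with probability at least $g_k$.
\end{definition}

A state may record the whole public history. The words ``at least'' allow the regulator to relax a standard before it erodes.

Given a regime, the platform faces an MDP, and we assume that it acts optimally. Let $V(\omega)$ be its expected discounted cost from state $\omega$, and let $N(\omega)$ be the expected discounted number of harmful events. The discounted social cost is $J=V+DN$. For a bounded function $X$ on $\Omega$, write $X^H(\omega)$ and $X^O(\omega)$ for its expected value at the successor of $\omega$ after harm and after no harm, respectively. The Bellman equation is
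\[
V(\omega)=\gamma V^O(\omega)+\min_{e\ge s_{k(\omega)}}\{c(e)+p(\omega)h(e)\},
\qquad p(\omega)=\gamma\big(V^H(\omega)-V^O(\omega)\big).
\]
We call $p(\omega)$ the \emph{implicit fine}. The platform's effort is uniquely determined as
$e(\omega)=\max\{s_{k(\omega)},\tau(p(\omega))\}$.

\begin{definition}
\label{def:amnesty}
A regime is \emph{amnesty-proof} if it has no state at which both $V^H>V^O$ and $J^H>J^O$.
\end{definition}

Equivalently, at every state with a positive implicit fine,
\begin{equation}
\label{eq:amnesty}
p\le\gamma D\,(N^O-N^H).
\end{equation}
A backlash must pay for itself in future harm avoided. The harm may be avoided directly, or through stronger incentives later on.

\textbf{The appendix contains the proofs of all our results.}

\subsection{Optimal Effort Under a Committed Regulator}

A regime is \emph{memoryless} if its states are the levels, the level erodes exactly according to $Q$, and after harm the next level is drawn from a fixed lottery $\mu$. The MDP of \cite{kw} is the case in which $\mu$ is concentrated on $K$. We need the following small extension of their Theorem~1.

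\begin{restatable}{lemma}{thresholdlemma}
\label{lem:threshold}
In a memoryless regime, the platform's effort at level $k$ is $\max\{s_k,\hat e\}$. The threshold is $\hat e=\tau(p_0)$, where $p_0\ge0$ is the implicit fine at level $0$. The fine $p_0$ is continuous in $\mu$, nondecreasing in $\mu$ under stochastic dominance, and nonincreasing in each $g_k$.
\end{restatable}

A committed regulator obtains the threshold $e^*$ by arranging that $p_0=D$. No amnesty-proof regime can do this, with or without memory.

\begin{restatable}{prop}{neverenough}
\label{prop:never}
In an amnesty-proof regime, let $\underline p$ be the infimum of the implicit fine over states of level $0$. Then
\begin{equation}
\label{eq:never}
\underline p\le D\,\frac{\gamma x(\underline p)}{1-\gamma+\gamma x(\underline p)}<D.
\end{equation}
In particular, no amnesty-proof regime has effort at least $e^*$ in all of its states.
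\end{restatable}

In a memoryless regime, the fraction in (\ref{eq:never}) is the discounted weight of the next event. Waiving a backlash matters only until that event, when the standard is reset anyway. A backlash thus averts at most one event, which lies in the future, whereas optimal incentives require it to cost the platform a full event now.

\subsection{Optimal Effort Under a Discretionary Regulator}

\begin{definition}
A \emph{discretionary equilibrium} is a memoryless regime in which $\mu$ is supported on levels that minimize $J_k$. Its \emph{cost} is $\rho=(1-\gamma)\min_kJ_k$, the social cost per period evaluated just after a backlash.
\end{definition}

These are the Markov perfect equilibria of the game in which the regulator picks the next level after each event. They are amnesty-proof, because $J^H=\min_kJ_k\le J^O$.

\begin{restatable}{thm}{discretionthm}
\label{thm:discretion}
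Suppose that $e^*=s_{k^*}$ for some level $k^*$. A discretionary equilibrium exists, and all such equilibria have the same threshold $\hat e$ and the same cost $\rho$. Moreover:
\begin{enumerate}
\item[(i)] $\hat e<e^*$ and $f(\hat e)>\rho>f(e^*)$.
\item[(ii)] Every level $k$ in the support of $\mu$ satisfies $s_k\ge e^*$ and $f(s_k)\le\rho\le f(s_{k+1})$, where the last inequality is omitted if $k=K$.
\item[(iii)] Suppose that $K>k^*$, and let $\rho_0>f(e^*)$ be the equilibrium cost when the levels above $k^*$ are deleted. If $f(s_{k^*+1})<\rho_0$, then every equilibrium demands more than $e^*$ with positive probability after harm. If $f(s_{k^*+1})>\rho_0$, then none does.
\item[(iv)] The cost $\rho$ is nondecreasing in each erosion probability $g_k$.
\end{enumerate}
\end{restatable}

Part (ii) says that, up to a tie, the regulator imposes the strictest standard whose one-period social cost is no worse than average. Since $\rho_0$ does not depend on the levels above $k^*$, part (iii) shows that overreaction arises whenever some standard lies close enough above $e^*$. Its purpose is to offset erosion, and any deterrence is a by-product. By (i) and (ii), $f(\hat e)>f(s_k)$ for every backlash level $k$ in use, so the lax end of the cycle is always the more costly one.

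\subsection{Optimal Effort Under a History-Dependent Standard}

Memory lets the regulator justify today's backlash by better incentives in the distant future. The right-hand side of (\ref{eq:amnesty}) is then no longer limited to one event, and its obvious upper bound grows like $1/(1-\gamma)$. Our main result gives a limit that does not weaken in this way.

Let $L$ be the expected discounted number of periods that the highest standard takes to erode to level $0$ in the absence of harm. Thus $L=L_K$, where $L_0=0$ and $L_k=1+\gamma(QL)_k$ for $k\ge1$. For every $\gamma$ we have $L\le\sum_k1/g_k$. Writing $t_+=\max\{t,0\}$, define
\[
R(\theta)=(1-\theta)_+\;x(\theta D)\qquad(\theta\ge0).
\]
This would be the frequency of harm if harm were impossible for a share $\theta$ of the time, and the platform were liable for a share $\theta$ of the damages for the rest of the time.

\begin{restatable}{thm}{coveragethm}
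\label{thm:coverage}
In an amnesty-proof regime, let $y=(1-\gamma)N(\omega)$ be the frequency of harm from any state $\omega$ of level $0$. Then
\begin{equation}
\label{eq:coverage}
y\ge R\big((1+\gamma L)\,y\big).
\end{equation}
If $\theta+R(\theta)$ is nondecreasing on $[0,1]$, then
\begin{equation}
\label{eq:sharp}
y\ge R(\gamma Ly).
\end{equation}
The second bound is sharp: for every $\theta\in(0,1)$ and every $\gamma$ close enough to $1$, some instance satisfying this monotonicity condition has an amnesty-proof memoryless regime with $\gamma Ly=\theta$ and $y=R(\theta)$.
\end{restatable}

The number $\gamma Ly$ is the share of time that backlashes would cover if every event triggered the longest one and no two overlapped. Since $R$ is nonincreasing, each inequality is a lower bound on $y$. Neither involves the values $s_k$. Making a backlash harsher without making it last longer helps a committed regulator, but leaves these bounds unchanged.

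The idea of the proof is to start from a state with nearly the least expected future harm. No promise of a still safer future is available there. The standard then erodes, and if it does so quickly, expected future harm has little time to grow. Hence some fully eroded state is almost as safe as the safest state. At that state a backlash can avert little, so by (\ref{eq:amnesty}) the implicit fine is small and harm is likely.

Under gradual erosion, the regulator could lengthen a backlash by setting an extreme standard. The next result shows that this does not help when harm is rare. Fix $D$, functions $c$ and $h$ on $[0,\infty)$ that satisfy Assumption~\ref{as:primitives} for every $\bar e>e^*$, and an infinite sequence of standards $s_k\to\infty$ with erosion probabilities $g_k$. For $\varepsilon\in(0,1]$ and $s_K>e^*$, let $I(\varepsilon,K)$ be the instance with cost $\varepsilon c$, harm probability $\varepsilon h$, levels $0,\dots,K$, and $\bar e=s_K$. The optimal effort is $e^*$ in all of these instances. The first-best cost per period is $\varepsilon f(e^*)$, and the cost without regulation is $\varepsilon Dh(0)$.

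\begin{restatable}{thm}{rarethm}
\label{thm:rare}
There is a function $\eta(\varepsilon)$, independent of $\gamma$ and $K$ and tending to $0$ as $\varepsilon\to0$, such that every amnesty-proof regime for $I(\varepsilon,K)$ satisfies
\[
(1-\gamma)J(\omega)\ge(1-\eta(\varepsilon))\,\varepsilon Dh(0)
\]
at every state $\omega$ of level $0$. In contrast, for every $\varepsilon$ and $\gamma$ and all sufficiently large $K$, some memoryless regime has threshold $e^*$ and $(1-\gamma)J_0\le2\varepsilon f(e^*)$.
\end{restatable}

The implementability of $e^*$ in the second statement is a version of Proposition~3 of \cite{kw}, included for comparison. If $h(e)\to0$ as $e\to\infty$, then $Dh(0)/f(e^*)\to\infty$ as $D\to\infty$. The possibility of amnesty can therefore multiply social cost by an arbitrarily large factor, however patient the parties are.

Some loss remains even when harm is not rare.

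\begin{restatable}{thm}{patiencethm}
\label{thm:patience}
Fix $c$, $h$, $D$, the standards, and the erosion probabilities. There is a $\delta>0$ such that, for every $\gamma\in[1/2,1)$, every amnesty-proof regime, and every state $\omega$,
\[
(1-\gamma)J(\omega)\ge f(e^*)+\delta .
\]
\end{restatable}

\subsection{Incentivizing Socially-Optimal Effort by Delegation}

Suppose that society hands enforcement to a \emph{$D'$-regulator}, who evaluates outcomes by $V+D'N$ in place of $J$. The target $e^*$ is still defined by the true damages $D$.

\begin{restatable}{prop}{delegationprop}
\label{prop:delegation}
If the memoryless regime that always resets to level $K$ has threshold $e^*$, then it is a discretionary equilibrium for a $D'$-regulator whenever $D'$ is large enough. Conversely, if any regime has effort at least $e^*$ in all states and is amnesty-proof for a $D'$-regulator with $D'>0$, then $D'>D$ and
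\[
\frac{D'}{D}\ge\frac{1}{(1+\gamma L)\,h(e^*)}.
\]
\end{restatable}

For example, suppose that optimal effort leaves one event per thousand weeks on average, and that the strictest standard erodes fully in nine weeks on average. The regulator must then value harm at a hundred times its true cost or more.

\section{Conclusions}
\label{sec:conclusions}

A welfare-maximizing regulator has a reason of its own to overreact, since it expects its standard to erode. That reason never supports enough overreaction to induce optimal effort. Once the two parties can agree to overlook an event, deterrence is limited by how long a backlash lasts, and neither memory nor patience removes the limit. It is most severe for rare events, which are the ones that motivate the model. Our results suggest attention to measures that make a standard harder to circumvent or harder to waive.

\subsection{Future Work}

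\paragraph{Optimal Regimes} Inequality (\ref{eq:sharp}) is attained in a family of instances, but we have not characterized the best amnesty-proof regime in each instance. Nor have we tried to optimize the constant in Theorem~\ref{thm:patience}.

\paragraph{Other Sources of Credibility} Our bounds do not cover a regulator who can refuse a mutually beneficial amnesty, perhaps because it is disciplined by courts or voters. They also exclude transfers and privately kept records. It would be useful to know how small a monetary fine suffices to overturn Theorem~\ref{thm:rare}.

\section{Ethical Considerations}
\label{sec:ethics}

The cost of moderation in this model is borne by the platform. In reality, excessive moderation also removes legitimate speech. Proposition~\ref{prop:delegation} describes the bias needed to make overreaction credible, and is not a recommendation to appoint such a regulator. An official who values harm at many times its true cost is likely to be a poor guardian of free expression in other decisions.

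\newpage
\appendix
\section{Appendix}

We restate each result before proving it. Dividing $c$ by $D$ and setting the damages to $1$ divides $V$, $J$, and $p$ by $D$, and leaves efforts and $N$ unchanged. \emph{We therefore take $D=1$ in every proof except the last.} Every regime has states of level $0$, because each $g_k$ is positive, and their successors after no harm also have level $0$.

\thresholdlemma*
\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
The vector $V$ is the fixed point of the monotone contraction
\[
(Bv)_k=\min_{e\ge s_k}\big\{c(e)+\gamma\big[h(e)\,\mu\cdot v+(1-h(e))(Qv)_k\big]\big\}.
\]
If $v$ is nondecreasing in $k$, then so are $Qv$ and $Bv$. Hence $V$ is nondecreasing. Let $W=\mu\cdot V$. The implicit fines $p_k=\gamma(W-(QV)_k)$ then satisfy $p_0\ge0$ and $p_k\le p_0$. The Bellman equation at level $0$ gives
\begin{equation}
\label{eq:W}
(1-\gamma)V_0=\phi(p_0),\qquad W=\frac{\phi(p_0)}{1-\gamma}+\frac{p_0}{\gamma}.
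\end{equation}

If $s_k>\tau(p_0)$, then $s_k>\tau(p_k)$, so the effort is $s_k$. For levels with $s_k\le\tau(p_0)$, we show by induction that $V_k=V_0$. Given $V_{k-1}=V_0$, the number $V_k$ is the unique fixed point of the scalar contraction
\[
v\mapsto\min_{e\ge s_k}\big\{c(e)+\gamma\big[h(e)W+(1-h(e))(g_kV_0+(1-g_k)v)\big]\big\}.
\]
Since $\tau(p_0)$ is feasible, $V_0$ is a fixed point. Thus $V_k=V_0$ and $p_k=p_0$, and the effort is $\tau(p_0)$.

The operator $B$ depends continuously on $\mu$, so $V$ and $p_0$ do too. Finally, suppose that $\mu'$ dominates $\mu$ and that $g'\le g$. Since $V$ is nondecreasing, the corresponding operator satisfies $B'V\ge V$. Hence $V'\ge V$ and $W'\ge\mu'\cdot V\ge W$. As $\phi$ is nondecreasing, (\ref{eq:W}) gives $p_0'\ge p_0$.
\end{proof}

\neverenough*
\begin{proof}[Proof of Proposition~\ref{prop:never}]
Inequality (\ref{eq:never}) is immediate if $\underline p\le0$, so assume that $\underline p>0$. Let $\bar N$ be the supremum of $N$ over states of level $0$. At such a state, (\ref{eq:amnesty}) gives $\gamma(N^O-N^H)\ge\underline p$, and the probability of harm is $x(p)\le x(\underline p)$. Therefore
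\[
N=x(p)\big[1-\gamma(N^O-N^H)\big]+\gamma N^O\le x(\underline p)(1-\underline p)_++\gamma\bar N .
\]
Taking the supremum gives $(1-\gamma)\bar N\le x(\underline p)(1-\underline p)_+$. Since $N^H\ge0$, we also have $\underline p\le\gamma\bar N$. Hence
\[
(1-\gamma)\,\underline p\le\gamma x(\underline p)(1-\underline p)_+ .
\]
This forces $\underline p<1$, and rearranging gives (\ref{eq:never}). Some state of level $0$ thus has $p<1$, and its effort is $\tau(p)<e^*$.
\end{proof}

\discretionthm*
\begin{proof}[Proof of Theorem~\ref{thm:discretion}]
By Lemma~\ref{lem:threshold}, the platform's policy is continuous in $\mu$, and hence so is $J$. The correspondence that sends $\mu$ to the lotteries on $\arg\min_kJ_k$ has a closed graph and nonempty convex values. Kakutani's theorem gives an equilibrium. Every equilibrium is amnesty-proof, so Proposition~\ref{prop:never} gives $\hat e<e^*$.

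\paragraph{Step 1: A recursion.}
Fix a threshold $t\in[0,e^*)$ and a real number $r$. Put $e_k=\max\{s_k,t\}$ and
\[
A(e)=\frac{f(e)-r}{1-\gamma+\gamma h(e)},\qquad a_k=A(e_k),\qquad
\beta_k=\frac{\gamma(1-h(e_k))g_k}{1-\gamma(1-h(e_k))(1-g_k)} .
\]
For $k\ge1$, the number $\beta_k$ lies in $(0,1)$ and is increasing in $g_k$. Define
\begin{equation}
\label{eq:recursion}
U_0=a_0,\qquad U_k=(1-\beta_k)a_k+\beta_kU_{k-1}.
\end{equation}
This is a rearrangement of the system $U_k=f(e_k)-r+\gamma(1-h(e_k))(QU)_k$. Each $U_k$ is a convex combination of $a_0,\dots,a_k$ with positive weights, and is a strictly decreasing affine function of $r$. So there is a unique $r=r(t,g)$ for which $\min_kU_k=0$. In an equilibrium, $J_k-\min_jJ_j$ solves the same system with $t=\hat e$ and $r=\rho$. Therefore $\rho=r(\hat e,g)$, and $U_k=0$ on the support of $\mu$.

\paragraph{Step 2: Parts (i) and (ii).}
Let $r=r(t,g)$. If $r\le f(e^*)$, then all $a_k\ge0$ and $a_0>0$, so all $U_k>0$, which is impossible. Hence $r>f(e^*)$.

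We claim that $A$ is strictly decreasing on $[0,e^*]$. By (\ref{eq:marginal}), $A'(e)$ has the sign of
\[
f'(e)-\gamma h'(e)A(e)=|h'(e)|\,\big(P(e)-1+\gamma A(e)\big).
\]
Let $e<e^*$, so that $P(e)<1$. Since $e$ minimizes the function $c(\cdot)+P(e)h(\cdot)$,
\[
f(e)-r<f(e)-f(e^*)\le(1-P(e))(h(e)-h(e^*))\le(1-P(e))\,h(e).
\]
Thus $\gamma A(e)<1-P(e)$, which proves the claim.

It follows that $a_0\ge\dots\ge a_{k^*-1}>a_{k^*}$. By (\ref{eq:recursion}), $U_k\ge a_k$ for $k\le k^*$, and
\[
U_0\ge\dots\ge U_{k^*-1}>U_{k^*}\ge0 .
\]
In particular $a_0>0$, that is, $f(t)>r$. Now suppose that $U_k=0$. Then $k\ge k^*$, and $(1-\beta_k)a_k=-\beta_kU_{k-1}\le0$ gives $f(s_k)\le r$. If $k<K$, then $(1-\beta_{k+1})a_{k+1}=U_{k+1}\ge0$ gives $f(s_{k+1})\ge r$. Taking $t=\hat e$ proves (i) and (ii).

\paragraph{Step 3: $r(t,g)$ is strictly decreasing in $t$.}
Let $t<t'<e^*$. Keep $r=r(t,g)$, and let $U'$ be the solution of (\ref{eq:recursion}) for $t'$. If $s_k\le t'$, then $U'_k=A(t')$. Meanwhile $U_k$ averages values that are at least $A(t')$, with positive weight on $A(t)>A(t')$. So $U'_k<U_k$ for these $k$. If $s_k>t'$, then $a_k$ and $\beta_k$ are the same in both recursions, so the strict inequality persists. Hence $\min_kU'_k<0$ and $r(t',g)<r$.

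\paragraph{Step 4: $r(t,g)$ is nondecreasing in $g$.}
Let $g'\ge g$. Keep $r=r(t,g)$, and let $U'$ now be the solution for $g'$. The $a_k$ are unchanged, and $\beta'_k\ge\beta_k$. Choose $b$ with $U_b=0$.

For $1\le k\le b$ we have $U_{k-1}\ge a_k$. Indeed, if $k\le k^*$ then $U_{k-1}\ge a_{k-1}\ge a_k$. If $k^*<k\le b$, then $f(s_k)\le f(s_b)\le r$, so $a_k\le0\le U_{k-1}$. By induction from $U'_0=U_0$,
\[
U'_k=a_k+\beta'_k(U'_{k-1}-a_k)\ge a_k+\beta_k(U_{k-1}-a_k)=U_k\ge0\qquad(1\le k\le b).
\]
For $k>b$ we have $f(s_k)\ge f(s_{b+1})\ge r$, so $a_k\ge0$ and again $U'_k\ge0$. Hence $r(t,g')\ge r$.

\paragraph{Step 5: Uniqueness and part (iv).}
Take an equilibrium $(\mu,\hat e,\rho)$ for $g$ and an equilibrium $(\mu',\hat e',\rho')$ for $g'\ge g$. Suppose that $\rho'<\rho$. Since $f$ is strictly increasing above $e^*$, part (ii) shows that every level in the support of $\mu'$ is at most every level in the support of $\mu$. Lemma~\ref{lem:threshold} gives $\hat e'\le\hat e$. By Steps 3 and 4,
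\[
\rho'=r(\hat e',g')\ge r(\hat e',g)\ge r(\hat e,g)=\rho,
\]
a contradiction. So $\rho'\ge\rho$, which proves (iv). Taking $g'=g$ shows that $\rho$ is unique, and Step 3 then shows that $\hat e$ is unique.

\paragraph{Step 6: Part (iii).}
By (ii), an equilibrium that never demands more than $e^*$ after harm always resets to $k^*$. Its restriction to the levels $0,\dots,k^*$ is an equilibrium of the truncated instance. So $\rho=\rho_0$, and (ii) gives $\rho_0\le f(s_{k^*+1})$. This proves the first claim.

Now suppose that $f(s_{k^*+1})>\rho_0$. The equilibrium of the truncated instance always resets to $k^*$. Use the same rule in the full instance. The threshold and the values at levels up to $k^*$ are unchanged, and $J_k-J_{k^*}$ solves (\ref{eq:recursion}) with $r=\rho_0$. Since $a_k>0$ for $k>k^*$, the level $k^*$ still minimizes $J$. So the rule is an equilibrium, and $\rho=\rho_0$. By (ii), no equilibrium uses a level above $k^*$.
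\end{proof}

\bigskip
The remaining proofs share some notation. Fix an amnesty-proof regime and a weight $\alpha\in[0,1)$, and define
\[
Z=N+\alpha V=J-(1-\alpha)V,\qquad z=(1-\gamma)\inf_\Omega Z,\qquad u=Z-\inf_\Omega Z,\qquad w=\gamma u^O .
\]
Let $m_k$ be the infimum of $u$ over states of level \emph{at most} $k$, so that $m_0\ge\dots\ge m_K=0$. Let
\[
y_\alpha=z+(1-\gamma)m_0,
\]
which is the infimum of $(1-\gamma)Z$ over states of level $0$.

\begin{lemma}
\label{lem:local}
At every state, with level $k$, effort $e$, and implicit fine $p$,
\begin{align}
w&\ge(1-\alpha)\,p,\label{eq:w-fine}\\
w&\ge\gamma(Qm)_k\ge0,\label{eq:w-drift}\\
u+z&\ge\alpha c(e)+h(e)+(1-h(e))\,w.\label{eq:u-flow}
\end{align}
\end{lemma}
\begin{proof}
After no harm the level is at most $k$. If $k\ge1$, it is at most $k-1$ with probability at least $g_k$. Since $m$ is nonincreasing, this gives (\ref{eq:w-drift}). If $p\le0$, then (\ref{eq:w-fine}) follows. If $p>0$, then amnesty-proofness gives $J^O\ge J^H$, and so
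\[
w\ge\gamma(u^O-u^H)=\gamma(J^O-J^H)+(1-\alpha)p\ge(1-\alpha)p .
\]
Finally, $u+z=\alpha c(e)+h(e)+\gamma[h(e)u^H+(1-h(e))u^O]$ and $u^H\ge0$, which gives (\ref{eq:u-flow}).
\end{proof}

\begin{lemma}
\label{lem:descent}
Suppose that $0=\Lambda_0\le\dots\le\Lambda_K$ satisfy
\begin{equation}
\label{eq:super}
\Lambda_k\ge y_\alpha-\alpha c(s_k)+\gamma(Q\Lambda)_k\qquad(1\le k\le K).
\end{equation}
Let $R_\alpha(\theta)=(1-\theta)_+\,x(\theta/(1-\alpha))$ and $G(\theta)=\theta+R_\alpha(\theta)$. Then:
\begin{enumerate}
\item[(a)] If $\gamma\Lambda_K<1$, then $m_0\le\Lambda_K$.
\item[(b)] $y_\alpha\ge R_\alpha(y_\alpha+\gamma\Lambda_K)$.
\item[(c)] If $G$ is nondecreasing on $[0,1]$, then $y_\alpha\ge R_\alpha(\gamma\Lambda_K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma\Lambda_K\ge1$, the right-hand sides in (b) and (c) vanish. So assume that $\gamma\Lambda_K<1$.

Put $M=\min\{m_0,1/\gamma\}$ and $\ell_k=M-\Lambda_k$. We show by induction that $m_k\ge\ell_k$. This holds for $k=0$. Suppose that it holds for $k-1$, but that $d=\ell_k-m_k>0$. Then $m_k<\ell_k\le\ell_{k-1}\le m_{k-1}$, so $m_k$ is the infimum of $u$ over states of level exactly $k$. At these states $c(e)\ge c(s_k)$ and $h(e)+(1-h(e))w\ge\min\{1,w\}$. By Lemma~\ref{lem:local},
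\[
m_k+z-\alpha c(s_k)\ge\min\{1,\gamma(Qm)_k\}\ge\gamma(Q\ell)_k-\gamma d .
\]
The second inequality holds because $(Qm)_k\ge(Q\ell)_k-d$ and $1\ge\gamma M\ge\gamma(Q\ell)_k$. On the other hand, (\ref{eq:super}) and $y_\alpha\ge z+(1-\gamma)M$ give
\[
\gamma(Q\ell)_k=\gamma M-\gamma(Q\Lambda)_k\ge\gamma M-\Lambda_k+y_\alpha-\alpha c(s_k)\ge\ell_k+z-\alpha c(s_k).
\]
Together these yield $m_k\ge\ell_k-\gamma d$, that is, $d\le\gamma d$. This contradiction completes the induction. Taking $k=K$ gives $M\le\Lambda_K<1/\gamma$. Hence $M=m_0$, which proves (a).

Now consider a state of level $0$. Its effort is $e=\tau(p)$, so (\ref{eq:w-fine}) gives $h(e)\ge x(w/(1-\alpha))$. If $w\le1$, then (\ref{eq:u-flow}) gives $u+z\ge w+(1-w)h(e)\ge G(w)$. If $w>1$, it gives $u+z\ge1=G(1)$. Also $w\ge\gamma m_0$ by (\ref{eq:w-drift}), and $\gamma m_0<1$ by (a). Let $\theta_0$ minimize the continuous function $G$ on $[\gamma m_0,1]$. Taking the infimum over states of level $0$,
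\begin{equation}
\label{eq:bottom}
y_\alpha+\gamma m_0=m_0+z\ge\theta_0+R_\alpha(\theta_0).
\end{equation}
Since $\theta_0\ge\gamma m_0$, we get $y_\alpha\ge R_\alpha(\theta_0)$. Since $R_\alpha\ge0$, we also get $\theta_0\le y_\alpha+\gamma m_0\le y_\alpha+\gamma\Lambda_K$. As $R_\alpha$ is nonincreasing, (b) follows. If $G$ is nondecreasing, we may take $\theta_0=\gamma m_0\le\gamma\Lambda_K$, which gives (c).
\end{proof}

\coveragethm*
\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Take $\alpha=0$ and $\Lambda_k=y_0L_k$. The discounted erosion times $L_k$ are nondecreasing in $k$, and (\ref{eq:super}) holds with equality. Lemma~\ref{lem:descent} gives (\ref{eq:coverage}) and (\ref{eq:sharp}) with $y_0$ in place of $y$. They then hold for $y$, because $y\ge y_0$ and $R$ is nonincreasing.

For sharpness, fix $\theta\in(0,1)$ and put $\kappa=2-\theta$ and $\varepsilon=\theta/2$. Let $K=1$, $s_1=\bar e=1$, and
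\[
c(e)=\varepsilon\kappa e^2/2,\qquad h(e)=\varepsilon(1-e).
\]
Then $\tau(p)=p/\kappa$ for $p\in[0,1]$, and $e^*=1/\kappa\in(0,1)$. On $[0,1]$ we have $R(t)=\varepsilon(1-t)(1-t/\kappa)$. Its slope is at least $-2\varepsilon>-1$, so the monotonicity condition holds. Since $\phi(\theta)=\varepsilon(\theta-\theta^2/(2\kappa))$ and $\kappa-\theta=2(1-\theta)$,
\begin{equation}
\label{eq:example}
c(1)-\phi(\theta)=\frac{\varepsilon(\kappa-\theta)^2}{2\kappa}=R(\theta).
\end{equation}

As $g_1$ ranges over $(0,1]$, the number $\gamma L=\gamma/(1-\gamma(1-g_1))$ ranges over $[\gamma,\gamma/(1-\gamma))$. Since $\theta/R(\theta)>1$, for every $\gamma$ close enough to $1$ we can choose $g_1$ so that $\gamma LR(\theta)=\theta$.

Consider the regime that always resets to level $1$. We claim that $V_0=\phi(\theta)/(1-\gamma)$ and $V_1=V_0+\theta/\gamma$. These values satisfy the Bellman equation at level $0$, with implicit fine $\theta$. At level $1$ the effort is $1$ and $h(1)=0$, so the Bellman equation reads $(V_1-V_0)/L=c(1)-\phi(\theta)$. This holds by (\ref{eq:example}) and the choice of $g_1$, which proves the claim.

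The one-period social cost at level $0$ is $\phi(\theta)+(1-\theta)x(\theta)=\phi(\theta)+R(\theta)=c(1)$, the same as at level $1$. Thus $J$ is constant and the regime is amnesty-proof. Finally, $y=(1-\gamma)(J_0-V_0)=c(1)-\phi(\theta)=R(\theta)$, and $\gamma Ly=\theta$.
\end{proof}

\rarethm*
\begin{proof}[Proof of Theorem~\ref{thm:rare}]
In this proof $c$, $h$, $f$, and $\tau$ refer to the unscaled functions on $[0,\infty)$. In $I(\varepsilon,K)$, a fine $p$ induces the effort $\min\{\tau(p),s_K\}$, and hence a probability of harm of at least $\varepsilon h(\tau(p))$.

Take $\alpha=1/2$. Since $J\ge Z$, it suffices to bound $y_\alpha$ from below. We may assume that $y_\alpha<\varepsilon h(0)$. Because $c(s_k)\to\infty$, the set $F=\{k\ge1: c(s_k)<2h(0)\}$ is finite. The constant $L^*=\sum_{k\in F}1/g_k$ does not depend on $\varepsilon$, $\gamma$, or $K$. Define
\[
\Lambda_k=\varepsilon h(0)\sum_{j\in F,\ j\le k}\frac1{g_j}.
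\]
For $k\ge1$ we have
\[
\Lambda_k-\gamma(Q\Lambda)_k\ge\Lambda_k-(Q\Lambda)_k=\varepsilon h(0)\,\mathbf 1[k\in F]\ge y_\alpha-\tfrac12\varepsilon c(s_k),
\]
so (\ref{eq:super}) holds. Put $\theta=\varepsilon h(0)(1+L^*)$, which is at least $y_\alpha+\gamma\Lambda_K$. Lemma~\ref{lem:descent}(b) gives
\[
y_\alpha\ge(1-\theta)_+\,\varepsilon h(\tau(2\theta)).
\]
The first statement follows with $\eta(\varepsilon)=1-(1-\theta)_+h(\tau(2\theta))/h(0)$. This tends to $0$ because $\tau$ is continuous and $\tau(0)=0$.

For the second statement, let $\mu$ put probability $q$ on level $K$ and the rest on level $0$. If $q=0$, then $p_0=0$. If $q=1$, we use (\ref{eq:W}) together with $\phi(p)\le p$ for $p\ge0$ to obtain
\[
\varepsilon c(s_K)\le V_K=W\le\frac{p_0}{\gamma(1-\gamma)} .
\]
So $p_0>1$ when $K$ is large. By continuity, some $q$ gives $p_0=1$, and hence the threshold $e^*$. For this $q$, equation (\ref{eq:W}) gives $(1-\gamma)V_0=\varepsilon f(e^*)$. Since effort is always at least $e^*$, we also have $(1-\gamma)N_0\le\varepsilon h(e^*)\le\varepsilon f(e^*)$. Adding the two proves the bound.
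\end{proof}

\patiencethm*
\begin{proof}[Proof of Theorem~\ref{thm:patience}]
For real $\lambda$, let $\psi(\lambda)=\min_e\{f(e)-\lambda c(e)\}$, and let $e_\lambda$ be a minimizer. Fix $\lambda\in(0,1]$ and take $\alpha=1-\lambda$. Then $Z$ is the discounted sum of $f-\lambda c$, so $\Delta=z-\psi(\lambda)$ is nonnegative. Put $q=1-h(0)>0$. By (\ref{eq:u-flow}), at every state
\begin{equation}
\label{eq:gap}
u+\Delta\ge\big[f(e)-\lambda c(e)-\psi(\lambda)\big]+qw,
\end{equation}
and both terms on the right are nonnegative. We first show that $\Delta$ is at least a constant multiple of $\lambda$.

Consider a state of level $0$, and let $e^\circ=e^*/2$. If $e\ge e^\circ$, then $p\ge P(e^\circ)>0$, so $w\ge\lambda P(e^\circ)$ by (\ref{eq:w-fine}). If $e<e^\circ$, then the bracket in (\ref{eq:gap}) is at least
\[
f(e)-f(e^*)+\lambda(c(e^*)-c(e))\ge f(e^\circ)-f(e^*)>0 .
\]
Hence $m_0+\Delta\ge\kappa_0\lambda$, where $\kappa_0=\min\{qP(e^\circ),\,f(e^\circ)-f(e^*)\}$.

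For $k\ge1$ we have $m_k+\Delta\ge(qg_k/2)\,m_{k-1}$. This is clear if $m_k=m_{k-1}$. Otherwise $m_k$ is an infimum over states of level exactly $k$, and the inequality follows from (\ref{eq:gap}), (\ref{eq:w-drift}), and $\gamma\ge1/2$. By induction,
\[
m_k\ge\kappa_0\lambda\prod_{j=1}^k\frac{qg_j}{2}-(k+1)\Delta .
\]
Since $m_K=0$, we obtain
\[
\Delta\ge\kappa\lambda,\qquad\text{where }\kappa=\frac{\kappa_0}{K+1}\prod_{j=1}^K\frac{qg_j}{2}>0 .
\]

At every state, therefore, $(1-\gamma)(J-\lambda V)\ge\psi(\lambda)+\kappa\lambda$. The definition of $\psi$ also gives $(1-\gamma)(J+\lambda V)\ge\psi(-\lambda)$. Adding these inequalities,
\[
2(1-\gamma)J\ge\psi(\lambda)+\psi(-\lambda)+\kappa\lambda\ge2f(e^*)+\lambda\big[\kappa-c(e_\lambda)+c(e_{-\lambda})\big].
\]
Because $e^*$ is the unique minimizer of $f$ on a compact interval, $e_{\pm\lambda}\to e^*$ as $\lambda\to0$. Choose $\lambda>0$ so small that the last bracket is at least $\kappa/2$. This choice depends on neither $\gamma$ nor the regime, so $\delta=\kappa\lambda/4$ has the required property.
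\end{proof}

\delegationprop*
\begin{proof}[Proof of Proposition~\ref{prop:delegation}]
Suppose that resetting to $K$ gives the threshold $e^*$. Then $s_K>e^*$. Otherwise the proof of Lemma~\ref{lem:threshold} shows that $V$ is constant, so that $p_0=0$ and the threshold is $0$.

Put $e_k=\max\{s_k,e^*\}$ and $r=(1-\gamma)N_K\ge0$. The differences $N_k-N_K$ solve the recursion (\ref{eq:recursion}) with
\[
a_k=\frac{h(e_k)-r}{1-\gamma+\gamma h(e_k)} .
\]
This expression is strictly increasing in $h(e_k)$, so $a_0\ge\dots\ge a_{K-1}>a_K$. It follows that $N_0\ge\dots\ge N_{K-1}>N_K$. Neither $V$ nor $N$ depends on $D'$. So level $K$ minimizes $V_k+D'N_k$ for all large $D'$, which proves the first claim.

For the converse, effort at least $e^*$ requires $p\ge P(e^*)=D$ at every state of level $0$. The proofs of (\ref{eq:never}) and of Lemmas~\ref{lem:local} and~\ref{lem:descent} do not use the assumption that the optimal effort is interior, so they apply with damages $D'$. Inequality (\ref{eq:never}) gives $D\le\underline p<D'$.

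Let $\theta=(1+\gamma L)h(e^*)$. It remains to show that $D/D'\le\theta$, which is now clear if $\theta\ge1$. Suppose that $\theta<1$. Measure costs in units of $D'$, and take $\alpha=0$ and $\Lambda_k=y_0L_k$. Since effort is always at least $e^*$, we have $y_0\le h(e^*)$, and so $\gamma\Lambda_K<1$. Lemma~\ref{lem:descent}(a) gives $m_0\le Lh(e^*)$. At each state of level $0$, Lemma~\ref{lem:local} gives $u+z\ge\min\{1,w\}\ge D/D'$. Taking the infimum over these states,
\[
\frac{D}{D'}\le m_0+z=y_0+\gamma m_0\le\theta. \qedhere
\]
\end{proof}

\end{document}
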